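# On the limits of closed formulas for the moments of the determinant of random Hermitian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck, Lv and Potechin found an elementary exponential generating function (EGF) for the second moment of the determinant of a random Hermitian matrix whose i.i.d. entries above the diagonal have a real mean. We show that closed formulas do not extend, in general, either to non-real means or to higher moments. Let $\mu$ and $\lambda$ be the mean and the pseudo-variance of these entries. The EGF of the second moment satisfies an algebraic differential equation if and only if $\mu$ or $\lambda$ is real. If $\mu=0$, $\lambda$ is not real and the moments of the diagonal entries are generic, then the EGF of the $k$th moment satisfies no such equation for any $k\ge3$. Consequently, for every distribution with non-real $\lambda$, the correlation function of $k$ characteristic polynomials has a differentially algebraic EGF for all values of its parameters exactly in the cases those authors computed: $k=1$, and $k=2$ with $\mu$ real.

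## 1 Introduction

The moments of a random determinant are among the few statistics of a random matrix that can be found exactly for every size and every distribution of the entries. Zhurbenko [16] computed the second moment for centered symmetric matrices. Götze and Kösters [8] and Kösters [11] treated products of two characteristic polynomials of Wigner matrices. Beck, Lv and Potechin [3] generalized these results to Hermitian matrices whose entries may have dependent real and imaginary parts. Their generating function is elementary. It requires a real mean, and they point out that their method stops there [3, Remark 13].

Several results suggest that closed formulas might go further. All moments are known for the Gaussian Unitary Ensemble [13]. For matrices with no symmetry, the sixth moment was recently expressed, for arbitrary i.i.d. entries, through a divergent series that solves a linear differential equation [4]. On the asymptotic side, Shcherbina [14] analyzed higher correlation functions of Wigner matrices, and Koehler and Leung [10] described the characteristic polynomial outside the spectrum for an arbitrary complex pseudo-variance.

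In this work, we show that the formulas of [3] are as far as one can go when the pseudo-variance is not real. Beyond them, the generating functions satisfy no algebraic differential equation, linear or not, apart from exceptional values of the parameters. We know of no earlier obstruction of this kind for random determinants. Such results in enumeration often rest on a linear difference equation [1, 5]. We instead use essential singularities for the second moment, and a degeneration to a partial theta series for the higher moments.

### 1.1 Hermitian matrices and closed formulas

Let $Z$ be an $n\times n$ Hermitian matrix. The entries above the diagonal are i.i.d. and complex, the diagonal entries are i.i.d. and real, and the two families are independent. The distributions do not depend on $n$, and all moments that appear are assumed finite.

**Definition 1.** We write
$$\mu=\mathbb EZ_{12},\qquad v=\mathbb E|Z_{12}-\mu|^2,\qquad \lambda=\mathbb E(Z_{12}-\mu)^2,\qquad \kappa_j=\mathbb EZ_{11}^j .$$
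The number $\lambda$ is the *pseudo-variance*. It is non-real exactly when $\operatorname{Re}Z_{12}$ and $\operatorname{Im}Z_{12}$ are correlated, and in that case $v>0$.

**Definition 2.** Let $J$ be the all ones matrix. Following [3], for $\mathbf a,\mathbf c\in\mathbb C^k$ we set
$$H_k(t,\mathbf a,\mathbf c)=\sum_{n\ge0}\frac{t^n}{n!}\,\mathbb E\prod_{r=1}^k\det(Z+a_rJ+c_rI),\qquad F_k(t)=H_k(t,0,0).$$

**Definition 3.** A formal series $F(t)$ is *D-algebraic* if $\Phi(t,F,F',\dots,F^{(r)})=0$ for some nonzero polynomial $\Phi$, and *D-transcendental* otherwise. It is *D-finite* if the equation can be taken linear in $F$ and its derivatives.

Equivalently, $F$ is D-algebraic if $F,F',F'',\dots$ generate a field of finite transcendence degree. This class contains all elementary functions and all D-finite series, convergent or not. It is closed under arithmetic operations, integration and composition. A D-transcendental series therefore has no closed formula built from these ingredients.

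### 1.2 Main results

For the second moment we obtain a complete classification.

**Theorem 4 (Second moment).** *For any distributions of the entries:*

1. *If $\lambda\in\mathbb R$, then $F_2$ is D-finite.*
2. *If $\lambda\notin\mathbb R$ and $\mu\in\mathbb R$, then $F_2$ is elementary but not D-finite.*
3. *If $\lambda\notin\mathbb R$ and $\mu\notin\mathbb R$, then $F_2$ is D-transcendental.*

The main assertion is part 3. Part 2 is read off from [3]. From the third moment on, even centered entries lead to D-transcendence.

**Theorem 5 (Higher moments).** *Let $Z_{12}$ have any distribution with $\mu=0$ and $\lambda\notin\mathbb R$.*

1. *For any diagonal distribution, the EGF of $\mathbb E\det(Z+cI)^3$ is D-transcendental whenever $c$ is transcendental over the field generated by the moments of the entries. This excludes only countably many $c$.*
2. *For every $k\ge3$, the series $F_k$ is D-transcendental whenever $\kappa_1,\dots,\kappa_k$ are algebraically independent over the field generated by the joint moments of $Z_{12}$ and $\overline{Z}_{12}$.*

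Together, these determine the range of closed formulas for $H_k$ when $\lambda$ is not real.

**Theorem 6.** *Fix any distributions of the entries with $\lambda\notin\mathbb R$. Then $H_k(t,\mathbf a,\mathbf c)$ is D-algebraic for all $\mathbf a,\mathbf c$ if and only if $k=1$, or $k=2$ and $\mu\in\mathbb R$. In every other case it is D-transcendental for almost every $(\mathbf a,\mathbf c)\in\mathbb R^{2k}$.*

**Example 7.** Let $Z_{12}$ be uniform on $\{1,-1,\mathbf i\}$, on $\{\pm(1+\mathbf i)\}$, or on $\{1,\mathbf i\}$, where $\mathbf i=\sqrt{-1}$. These choices give the three cases of Theorem 4, in order. For the second choice with all diagonal entries equal to $\pi$, the series $F_2$ is elementary and $F_3$ is D-transcendental.

**Remark 8.** For $k\ge3$ we do not determine the exceptional values of the parameters, and we make no claim when $\lambda$ is real.

### 1.3 Organization

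Section 2 gives three tools for proving D-transcendence and sets up the expansion of the determinants. Section 3 proves Theorem 4. Section 4 proves Theorems 5 and 6.

## 2 Preliminaries

### 2.1 Differential algebraicity

We begin with a standard specialization argument.

**Lemma 9.** *Let $K\subset\mathbb C$ be a countable field and let $F\in K[p_1,\dots,p_m][[t]]$. Suppose that $F$ is D-algebraic at one point $p\in\mathbb C^m$ whose coordinates are algebraically independent over $K$. Then $F$ is D-algebraic at every point. It also satisfies an algebraic differential equation over the rational function field $\mathbb C(p_1,\dots,p_m)$.*

*Proof.* An equation is a linear dependence among finitely many monomials in $t,F,F',\dots$. Such a dependence exists exactly when all maximal minors of the matrix of their Taylor coefficients vanish. These minors lie in $K[p_1,\dots,p_m]$. They vanish at the given point, so they vanish identically. ∎

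**Lemma 10.** *Let $F$ be holomorphic on a domain, except for isolated singularities. Suppose that $F$ has infinitely many essential singularities $\tau$ near which it is the sum of a D-finite function $X_\tau$ and a function holomorphic at $\tau$. Then $F$ is D-transcendental.*

*Proof.* We construct nonzero linear differential operators $A_0=1,A_1,A_2,\dots$ with polynomial coefficients. Given $A_{j-1}$, choose one of the singularities, $\tau_j$, at which its leading coefficient does not vanish. Then $f_j=A_{j-1}F$ has an essential singularity at $\tau_j$. Otherwise, variation of constants would bound $F$ by a power of $|t-\tau_j|^{-1}$. Since $A_{j-1}X_{\tau_j}$ is D-finite, some nonzero left multiple $A_j$ of $A_{j-1}$ annihilates $X_{\tau_j}$.

For $i>j$, the function $f_i$ is holomorphic at $\tau_j$. A function algebraic over the meromorphic germs at $\tau_j$ grows at most polynomially there. Hence each $f_j$ is transcendental over $\mathbb C(t,f_{j+1},f_{j+2},\dots)$, and the $f_j$ are algebraically independent. They all lie in $\mathbb C(t,F,F',\dots)$. ∎

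The next lemma uses Hurwitz's recursion for the coefficients of a D-algebraic series, in the manner of the non-archimedean estimates of Sibuya and Sperber [15].

**Lemma 11.** *Let $\Theta=\sum_n a_nz^n$, where each $a_n$ is a finite sum of terms $P(s)e^{\alpha(s)}$ with $P,\alpha\in\mathbb C(s)$, $P(0)=1$ and $\alpha(0)=0$. Suppose that $\Theta$ satisfies an algebraic differential equation in $z$ over the field $\mathbb C((s))$. Then $\alpha'(0)=O(n)$, uniformly over the exponents $\alpha$ occurring in $a_n$.*

*Proof.* Distinct exponentials $e^\alpha$ are linearly independent over $\mathbb C(s)$. For $\epsilon\in\{\pm1,\pm\mathbf i\}$ we can therefore define
$$\deg\sum_\alpha r_\alpha e^\alpha=\max\{\operatorname{Re}(\epsilon\alpha'(0)):r_\alpha\ne0\},\qquad r_\alpha\in\mathbb C(s).$$
Then $-\deg$ extends to a valuation, trivial on $\mathbb C(s)$, on the field $K$ generated by these sums. Terms of $a_n$ with the same exponent cannot cancel, because $P(0)=1$. It thus suffices to prove $\deg a_n\le Cn$ for large $n$.

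Put $D=z\,d/dz$. By linear algebra, there is an equation $\Phi(\Theta,D\Theta,\dots,D^r\Theta)=0$ with $\Phi\in K[z][Y_0,\dots,Y_r]$. Take one of least total degree in the $Y_i$. Then
$$\sum_i\frac{\partial\Phi}{\partial Y_i}(\Theta,\dots,D^r\Theta)\,T^i=z^e\big(p(T)+O(z)\big)$$
for some $e\ge 0$ and some nonzero $p\in K[T]$. The residue field has characteristic zero, so $\deg p(n)$ is finite and constant for all $n\ge m$, for some $m>e$.

Write $\Theta=\Theta_m+z^mY$, where $Y=\sum_{n\ge1}a_{m+n}z^n$, and expand $\Phi$ around the polynomial $\Theta_m$. The terms containing $Y$ are $O(z^{m+e+1})$, so the remaining term is too. Dividing by $z^{m+e}$ gives
$$p(D+m)Y=z\,R(z,Y,\dots,D^rY)$$
for a polynomial $R$ over $K$. Thus $p(m+n)a_{m+n}$ is an integer combination of coefficients of $R$ times products $\prod_ia_{m+n_i}$ with $\sum_i n_i\le n-1$. Induction gives $\deg a_{m+n}\le Cn$. ∎

### 2.2 Multi-graphs and bonds

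Let $\gamma_{pq}$ be the joint cumulant of $p$ copies of $Z_{12}$ and $q$ copies of $\overline{Z}_{12}$. Thus $\gamma_{10}=\mu$, $\gamma_{11}=v$ and $\gamma_{20}=\lambda$.

Take $\mathbf a=0$. As in [3], expand the determinants over permutations $\pi_1,\dots,\pi_k$, and draw an arrow $j\to\pi_r(j)$ of color $r$ whenever $\pi_r(j)\neq j$. The moment–cumulant formula partitions the arrows between each pair of vertices into blocks, which we call *bonds*. The weight of a multi-graph with bonds is the product of the following factors:

- the signs of the permutations;
- $\gamma_{pq}$ for each bond with $p$ ascending and $q$ descending arrows;
- $\mathbb E\prod_{r\notin S}(Z_{11}+c_r)$ for each vertex, where $S$ is the set of colors that move it.

The weight is multiplicative over components and depends only on the relative order of the labels. Hence $H_k$ is the exponential of the EGF of the connected multi-graphs [7].

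These rules make sense for arbitrary complex $\gamma_{pq}$ and $\kappa_j$, with $\mathbb E$ read as a linear functional on polynomials. We also allow $\kappa_0\ne1$. Multiplying $\kappa_0,\dots,\kappa_k$ by a common constant rescales $t$.

For $\lambda\notin\mathbb R$, put
$$\delta=\bar\lambda-\lambda,\qquad u=\lambda/\bar\lambda,\qquad g(x)=\frac{1-u}{1-ue^{\delta x}}.$$
For $\lambda\in\mathbb R$, put $\delta=0$, $u=1$ and $g(x)=1/(1-\lambda x)$. Consider directed cycles of length at least two, with weight $\lambda$ on ascending edges and $\bar\lambda$ on descending edges. By the Eulerian number computation in [3, Section 5.1], their EGF is
$$L_0(x)=\log g(x)-\lambda x. \tag{1}$$

### 2.3 Removing the variance

Let $\tilde{\mathbb E}$ be the functional obtained by replacing $\gamma_{11}$ with $0$, and $\kappa_j$ with
$$\tilde\kappa_j=\mathbb E\Big[\big(e^{-v\partial_x^2/2}x^j\big)\big|_{x=Z_{11}}\Big]=\kappa_j-v\tbinom j2\kappa_{j-2}+\cdots.$$
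Let $G(t,\mathbf c)$ be the series $H_k(t,0,\mathbf c)$ computed with $\tilde{\mathbb E}$. We write $\Delta$ for the Vandermonde determinant and $\mathbf 1$ for the all ones vector. Gaussian vectors with a complex or formal covariance are defined by Wick's rule.

The following is a form of the known duality for characteristic polynomials with an external source; see [6].

**Lemma 12.** *If $\xi$ is a centered Gaussian vector of length $k$ with covariance $-vI$, then*
$$H_k(t,0,c\mathbf 1)=\frac{\mathbb E[\Delta(\xi)^2\,G(t,c\mathbf 1+\xi)]}{\mathbb E\,\Delta(\xi)^2}.$$

*Proof.* We have $\mathbb E=\tilde{\mathbb E}\circ e^{v\mathcal L/2}$, where $\mathcal L=\sum_{j,j'}\partial^2/\partial Z_{jj'}\partial Z_{j'j}$. On functions of the eigenvalues $x_j$ of $Z$, this Laplacian acts as $\Delta(x)^{-1}\sum_j\partial_{x_j}^2\Delta(x)$. Moreover,
$$\Delta(\mathbf c)\prod_r\det(Z+c_rI)=\pm\Delta(\mathbf c,-x)/\Delta(x).$$
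Vandermonde determinants are harmonic, so $\mathcal L$ acts on this product as $-\sum_r\partial_{c_r}^2$. Therefore
$$\Delta(\mathbf c)H_k(t,0,\mathbf c)=\mathbb E[\Delta(\mathbf c+\xi)\,G(t,\mathbf c+\xi)].$$
Apply $\Delta(\partial_{\mathbf c})$ at $\mathbf c=c\mathbf 1$. The left side becomes a constant multiple of $H_k(t,0,c\mathbf 1)$. On the right, Gaussian integration by parts replaces $\Delta(\partial)$ by a multiple of $\Delta(\xi)$, again by harmonicity. The constant is fixed by setting $t=0$. When $v=0$, the formula is read as a limit. ∎

## 3 The second moment

In this section, we express $F_2$ through a finite transfer matrix. We then show that each pole of $g$ contributes a D-finite singular part to $F_2$, and that infinitely many of these singularities are essential when $\mu$ is not real. For $\lambda\notin\mathbb R$, the poles of $g$ form an arithmetic progression $\mathcal T\subset\mathbb R\setminus\{0\}$, because $|u|=1$, $u\neq1$ and $\delta$ is purely imaginary.

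### 3.1 Real mean

Suppose that $\mu\in\mathbb R$. Theorem 12 of [3], with $a_r=\mu$ and $c_r=\kappa_1-\mu$, has the form
$$F_2(t)=\left(R_1(t)+\mu^2\,\frac{e^{\delta t}-1}{\bar\lambda-\lambda e^{\delta t}}\right)\frac{e^{R_2(t)}\,g(t)}{(1-vt)\sqrt{1-v^2t^2}}.$$
Here $R_1,R_2$ are rational with finite poles only at $\pm1/v$, and $R_1=1$ if $\mu=0$. For real $\lambda$, the fraction in parentheses becomes $t/(1-\lambda t)$, and $F_2$ is D-finite. For non-real $\lambda$, the function $F_2$ is elementary and has infinitely many poles, so it is not D-finite.

For the rest of the section, we assume that $\beta=\mu-\bar\mu$ is nonzero. We center the diagonal, so that $F_2$ is given by Lemma 12 with $c$ equal to the original diagonal mean.

### 3.2 A transfer matrix

A bond of weight $\gamma_{22}$ uses every arrow at both of its ends, so it is a component by itself. These bonds contribute a factor $e^{\gamma_{22}t^2/2}$ to $G$, and we omit them until Proposition 13.

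**Anticommuting variables.** As in [2, 14], we write the determinants as Berezin integrals. Each vertex carries variables $\bar\theta_1,\theta_1,\bar\theta_2,\theta_2$, with $\int\bar\theta_1\theta_1\bar\theta_2\theta_2=1$. Applying $\tilde{\mathbb E}$ to the integrand gives a factor
$$D(\theta)=1+c_1\bar\theta_1\theta_1+c_2\bar\theta_2\theta_2+(c_1c_2+\tilde\kappa_2)\bar\theta_1\theta_1\bar\theta_2\theta_2$$
for each vertex. It gives a factor $e^{\Gamma(\theta,\theta')}$ for each pair $j<j'$ with variables $\theta,\theta'$. With $A_r=\bar\theta_r\theta_r'$ and $B_r=\bar\theta_r'\theta_r$, the exponent is
$$\begin{aligned}\Gamma={}&\mu(A_1+A_2)+\bar\mu(B_1+B_2)+\lambda A_1A_2+\bar\lambda B_1B_2\\&+\gamma_{21}A_1A_2(B_1+B_2)+\gamma_{12}B_1B_2(A_1+A_2).\end{aligned}$$

**Operators.** Let $\mathsf a,\mathsf b$ be two bosonic or two fermionic annihilation operators. For numbers $(x,x')$, the pair $O=x\mathsf a+\mathsf b^\dagger$, $O^*=\mathsf a^\dagger+x'\mathsf b$ has vacuum expectations
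$$\langle OO^*\rangle=x,\qquad\langle O^*O\rangle=x',\qquad\langle OO\rangle=\langle O^*O^*\rangle=0.$$
The star is a label, not an adjoint. Using separate modes, take

- a bosonic pair $X,X^*$ with parameters $(\lambda,\bar\lambda)$;
- fermionic pairs $\psi_r,\psi_r^*$ with parameters $(\mu,-\bar\mu)$, for $r=1,2$;
- fermionic pairs $\zeta_r,\zeta_r^*$ with parameters $(-\gamma_{21},\gamma_{12})$, for $r=1,2$.

Fermionic operators anticommute with the $\theta$'s. The even element
$$\Lambda(\theta)=\bar\theta_1\bar\theta_2X+\theta_2\theta_1X^*+\sum_r\Big(\bar\theta_r\psi_r+\psi_r^*\theta_r+\bar\theta_{3-r}\theta_{3-r}(\bar\theta_r\zeta_r+\zeta_r^*\theta_r)\Big)$$
satisfies $\langle\Lambda(\theta)\Lambda(\theta')\rangle=\Gamma(\theta,\theta')$. To check this, use $\bar\theta_r\theta_r\bar\theta_r'\theta_r'=-A_rB_r$. Wick's theorem for normally ordered exponentials gives
$$\Big\langle{:}e^{\Lambda(\theta^{(1)})}{:}\cdots{:}e^{\Lambda(\theta^{(n)})}{:}\Big\rangle=\prod_{j<j'}e^{\Gamma(\theta^{(j)},\theta^{(j')})}.$$
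So the coefficient of $t^n/n!$ in $G$ is $\langle T^n\rangle$, where $T=\int D(\theta)\,{:}e^{\Lambda(\theta)}{:}$. Expanding,
$$T=\prod_r(c_r+\psi_r\psi_r^*-\mu)+\tilde\kappa_2-\lambda+XX^*+X\psi_1^*\psi_2^*+X^*\psi_2\psi_1+U,$$
where $U=\sum_r(\zeta_r\psi_r^*+\psi_r\zeta_r^*)$. The terms containing $X$ or $X^*$ have the form of a Jaynes–Cummings Hamiltonian [9].

**Reduction to finite dimension.** The vacuum expectation factors over the three families of operators. We may therefore represent each family in any way that preserves its relations and its expectations.

For the $\psi$'s, take standard fermions $f_1,f_2$ on $\mathbb C^4$, and put $\psi_r=f_r$, $\psi_r^*=\beta f_r^\dagger$ and $n_r=f_r^\dagger f_r$. The expectation is the sum of the diagonal entries at the occupation numbers $a\in\{0,1\}^2$, with weights $w_{a_1}w_{a_2}$, where
$$w_0=\mu/\beta,\qquad w_1=-\bar\mu/\beta.$$

For the bosons, $X^*X-XX^*=\delta$. A word with unequal numbers of $X$ and $X^*$ has expectation zero, and every other word is a polynomial in $XX^*$. Wick's theorem and (1) give $\langle e^{tXX^*}\rangle=g(t)$. Define a functional $\mathbb E_y$ on $\mathbb C[y]$ by $\mathbb E_ye^{ty}=g(t)$, and let
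$$Xe_N=e_{N+1},\qquad X^*e_N=(y+\delta N)e_{N-1}\qquad(N\in\mathbb Z).$$
The expectation of a word is then $\mathbb E_y$ of its diagonal entry at $e_0$.

We keep the finite-dimensional Fock space $\mathcal F$ of the $\zeta$'s. Let $q_\zeta$ be its grading that vanishes on the vacuum, is raised by $\zeta_1^*$, is lowered by $\zeta_1$, and is preserved by $\zeta_2,\zeta_2^*$. Put $q=n_1+q_\zeta$ on $\mathbb C^4\otimes\mathcal F$.

The operator $T$ preserves the span of the vectors $f\otimes e_N$ with $qf=Nf$. This span is a copy of $\mathbb C^4\otimes\mathcal F$. Put $b_r=c_r-\operatorname{Re}\mu$, $\sigma_r=\frac12-n_r$ and $p=f_1^\dagger f_2^\dagger$. Then $T$ acts on the span as $M(y)=b_1b_2+y+M'(y)$, where
$$\begin{aligned}M'(y)&=M_0+\beta^2p+p^\dagger(y+\delta q),\\ M_0&=\beta(b_1\sigma_2+b_2\sigma_1)+\beta^2\sigma_1\sigma_2+\tilde\kappa_2-\lambda+\delta q+U.\end{aligned}$$
Write $|a\rangle$ for the basis vector $a$ of $\mathbb C^4$ tensored with the vacuum of $\mathcal F$, and define
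$$\ell(A)=\sum_aw_{a_1}w_{a_2}u^{a_1}\langle a|A|a\rangle.$$

**Proposition 13.** *We have*
$$G(t,\mathbf c)=e^{\gamma_{22}t^2/2}\Big(\mathbb E_y\,\ell\big(e^{tM(y)}\big)+(1-u)\sum_{a:\,a_1=1}w_1w_{a_2}\langle a|e^{tM(-\delta)}|a\rangle\Big).$$

*Proof.* In the invariant span, $|a\rangle$ is paired with $e_{a_1}$. Passing from $e_0$ to $e_1$ replaces $y$ by $y+\delta$. Hence
$$\langle e^{tT}\rangle=\sum_aw_{a_1}w_{a_2}\,\mathbb E_y\langle a|e^{tM(y-\delta a_1)}|a\rangle.$$
Now use $\mathbb E_yf(y-\delta)=u\,\mathbb E_yf(y)+(1-u)f(-\delta)$. This identity holds for $f(y)=e^{ty}$, and so for all polynomials. ∎

### 3.3 The singular parts

Put $b=c-\operatorname{Re}\mu$, and let $\eta_1,\eta_2$ be independent standard real Gaussians. Lemma 12 says that $F_2=\mathbb E[\eta_2^2G]$, where $G$ is evaluated at $b_{1,2}=b+\sqrt{-v/2}\,(\eta_1\pm\eta_2)$.

**Proposition 14.** *Let $\lambda_0\in\mathbb C$. If each $y^j$ in the series $\mathbb E[\eta_2^2\,\ell(e^{tM(y)})]$ is replaced by $j!\,\lambda_0^j$, the result is D-finite in $t$.*

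*Proof.* We use Lipshitz's theorem that diagonals and Hadamard products of multivariate D-finite series are D-finite [12]. The series $\sum_nt^n\eta_2^2\,\ell(M(y)^n)$ is rational in $t,\eta_1,\eta_2,y$. Multiplying its coefficients by the required moments and by $1/n!$ is a Hadamard product with a D-finite series. It remains to set $\eta_1=\eta_2=y=1$. The coefficient of $t^n$ has degree $O(n)$, so this amounts to dividing by $(1-\eta_1)(1-\eta_2)(1-y)$ and extracting a diagonal. ∎

If $\lambda$ is real, then $u=1$ and $\mathbb E_yy^j=j!\lambda^j$. Propositions 13 and 14 thus complete part 1 of Theorem 4. From now on, $\lambda\notin\mathbb R$.

Let $\Omega$ be the plane with two closed vertical rays removed, running upward from $\pm1/v$. We absorb the factor $e^{tb_1b_2}$ into the Gaussian weight. This replaces $b_{1,2}$ by
$$b_{1,2}(t)=\frac b{1+vt}+\sqrt{-v/2}\left(\frac{\eta_1}{\sqrt{1+vt}}\pm\frac{\eta_2}{\sqrt{1-vt}}\right). \tag{2}$$
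We obtain $F_2=F^0+\mathbb E_y[e^{ty}\varphi(t,y)]$, where $F^0$ comes from the second term of Proposition 13 and
$$\varphi(t,y)=\rho(t)\,\mathbb E\big[\eta_2^2\,\ell(e^{tM'(y)})\big],\qquad \rho(t)=\frac{\exp\big(\frac{\gamma_{22}t^2}{2}+\frac{tb^2}{1+vt}\big)}{(1+vt)^{1/2}(1-vt)^{3/2}}.$$
Here $M'$ is evaluated at (2). Since $M'$ is affine in $b_1,b_2$, these Gaussian integrals converge for all $t\in\Omega$. So $F^0$ is holomorphic on $\Omega$, and $\varphi$ is holomorphic on $\Omega\times\mathbb C$.

Write $y=\omega^2/\beta^2$. Conjugation by $(\omega/\beta^2)^q$ does not change $\ell$, and it turns $M'(y)$ into
$$\omega R+N,\qquad\text{where } R=p+p^\dagger,\quad N=M_0+\omega^{-1}\beta^2\delta\,p^\dagger q. \tag{3}$$
Thus $|\varphi(t,y)|\le Ce^{C\sqrt{|y|}}$, locally uniformly in $t$. Write $\varphi=\sum_j\varphi_j(t)y^j$, and note that $\varphi_j=O(t^j)$ at the origin. Cauchy's estimate on $|y|=j^2$ gives $|\varphi_j(t)|\le C^{j+1}/j!^2$, with a larger $C$. Therefore
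$$F_2(t)=F^0(t)+\sum_j\varphi_j(t)\,g^{(j)}(t)$$
converges locally uniformly on $\Omega\setminus\mathcal T$ and continues $F_2$ to that domain.

The principal part of $g$ at $\tau\in\mathcal T$ is $1/(\bar\lambda(\tau-t))$. Hence, for $\tau\in\mathcal T\cap\Omega$, the difference $F_2-X_\tau$ is holomorphic at $\tau$, where
$$X_\tau(t)=\frac1{\bar\lambda}\sum_j\frac{j!\,\varphi_j(t)}{(\tau-t)^{j+1}}. \tag{4}$$
The function $X_\tau$ is holomorphic on $\Omega\setminus\{\tau\}$. Its Taylor series at $0$ is $e^{\gamma_{22}t^2/2}/(\bar\lambda\tau)$ times the series of Proposition 14 with $\lambda_0=1/\tau$. So $X_\tau$ is D-finite.

### 3.4 The singularities are essential

We need the growth of $\varphi$ in $y$. Its leading term vanishes for some distributions, so we compute two terms. Put
$$W_\pm=w_0^2\pm uw_1^2,\qquad \alpha=\frac{\beta^2}4+\tilde\kappa_2-\lambda+\frac\delta2,\qquad \vartheta=\frac{\beta(b_1+b_2)-\delta}2.$$

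**Lemma 15.** *Let $t$ range over a compact subset of $(0,\infty)$, and let $\omega\to+\infty$. Then*
$$e^{-t(\omega+\alpha)}\,\ell\big(e^{t(\omega R+N)}\big)=\begin{cases}W_+/2+O(\omega^{-1})&\text{in general,}\\ W_-\vartheta/(2\omega)+O(\omega^{-2})&\text{if }W_+=0.\end{cases}$$
*The implied constants are at most $Ce^{C(|b_1|+|b_2|)}$.*

*Proof.* The matrix $R$ is self-adjoint. It exchanges the occupation states $00$ and $11$, and kills $01$ and $10$. Let $P,P_0,P_-$ be its projections for the eigenvalues $1,0,-1$, and let $Q=1-P$.

Let $\varsigma$ equal $1$ on the state $00$ and $-1$ on the state $11$. On these two states, $M_0-U=\alpha+\delta q_\zeta+\vartheta\varsigma$. The operator $U$ changes the parity of $n_1+n_2$. With $B=\alpha+\delta q_\zeta$, it follows that
$$PM_0P=BP,\qquad P_-M_0P=\vartheta\varsigma P,\qquad PM_0P_-=\vartheta P\varsigma.$$

Let $Y(s)=\exp(s\omega(R-1)+sN)$. Since $R\le1$, we have $\|Y(s)\|\le e^{s\|N\|}$. Duhamel's formula reads
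$$QY(s)=Qe^{s\omega(R-1)}+\int_0^sQe^{(s-s')\omega(R-1)}NY(s')\,ds'. \tag{5}$$
It gives $QYP=O(\omega^{-1})$ and $QY(s)Q=O(e^{-s\omega}+\omega^{-1})$. Symmetrically, $PYQ=O(\omega^{-1})$. The equation $(PYP)'=PNP\,YP+PN\,QYP$ then gives $PY(s)P=e^{sB}P+O(\omega^{-1})$. This proves the first case.

Substitute these estimates into (5) and its mirror image. With $S=P_0+\frac12P_-$, we obtain
$$Y(t)=PY(t)P+\omega^{-1}\big(SM_0e^{tB}P+Pe^{tB}M_0S\big)+O(\omega^{-2}).$$
We have $P|00\rangle=P|11\rangle$ and $P|01\rangle=P|10\rangle=0$. So $\ell(PY(t)P)$ is a multiple of $W_+$, and it vanishes in the second case. Each term in parentheses has diagonal entry $e^{t\alpha}\vartheta/4$ at $|00\rangle$, the opposite entry at $|11\rangle$, and entry $0$ at the other two states. ∎

**Conclusion.** By (2), $\mathbb E[\eta_2^2\vartheta]=\beta b/(1+vt)-\delta/2$. Since $\delta\ne0$ and $v>0$, this vanishes for at most one $t$. Also, if $W_+=0$ then $W_-=2w_0^2\ne0$. Averaging Lemma 15 therefore gives
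$$\varphi(t,\omega^2/\beta^2)=e^{t\omega}\omega^{-i}\big(C(t)+O(\omega^{-1})\big),$$
locally uniformly for real $t>1/v$. Here $i\in\{0,1\}$, and $C(t)$ is continuous with at most one zero.

Take $\tau\in\mathcal T$ with $\tau>1/v$ and $C(\tau)\ne0$. For $t>\tau$, put $\varepsilon=(t-\tau)/|\beta|^2$. Since $\beta^2<0$, termwise integration turns (4) into
$$X_\tau(t)=\frac2{\bar\lambda\beta^2}\int_0^\infty e^{-\varepsilon\omega^2}\varphi(t,\omega^2/\beta^2)\,\omega\,d\omega.$$
As $t\downarrow\tau$, the integral is asymptotic to $C(\tau)\int_0^\infty e^{-\varepsilon\omega^2+t\omega}\omega^{1-i}d\omega$. This grows faster than every power of $1/\varepsilon$, so $\tau$ is an essential singularity. There are infinitely many such $\tau$, and Lemma 10 completes the proof of Theorem 4. ∎

## 4 Higher moments

In this section, we choose formal diagonal moments that allow at most three colors to move any vertex. The connected multi-graphs can then be listed for every $k$. A limit of the resulting EGF is a partial theta series, to which Lemma 11 applies.

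**Proposition 16.** *Let $k\ge3$, $\mu=0$ and $\lambda\notin\mathbb R$. Suppose that $\kappa_{k-3}=1$ and that $\kappa_j=0$ for all other $0\le j\le k-2$. Then $H_k(t,0,c\mathbf 1)$ satisfies no algebraic differential equation in $t$ over $\mathbb C(c)$.*

For $k=3$, the hypothesis on the diagonal says only that it is centered.

### 4.1 Connected structures

We first compute $G$. The numbers $\tilde\kappa_j$ equal $\kappa_j$ for $j\le k-2$. Put $b=\tilde\kappa_{k-1}$, and let $e_j$ denote the elementary symmetric polynomials. For a pair of colors $S$, write $c_S=\sum_{r\notin S}c_r$, and similarly for other vectors. A vertex moved by the set of colors $S$ has weight $c_S$ if $|S|=2$, weight $1$ if $|S|=3$, and weight $0$ if $|S|\ge4$.

Say that a bond has type $(p,q)$ at a vertex if $p$ of its arrows leave the vertex and $q$ enter it. The types at a vertex add up to $(|S|,|S|)$. Under $\tilde{\mathbb E}$, the types $(1,0)$, $(0,1)$ and $(1,1)$ have weight zero. So $|S|=1$ is impossible, and the remaining possibilities are as follows.

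| Moving colors | Types of the bonds at the vertex |
|---|---|
| two | $(2,2)$; $\ (2,0)+(0,2)$ |
| three | $(3,3)$; $\ (3,0)+(0,3)$; $\ (2,1)+(1,2)$; $\ (3,1)+(0,2)$; $\ (1,3)+(2,0)$ |

Every component is therefore a point, a single bond, or a cycle of bonds. We name them after their analogues in [3].

**Fixed points.** Isolated vertices have EGF $t(\tilde\kappa_k+be_1(\mathbf c)+e_3(\mathbf c))$.

**Mussels.** Single bonds of type $(2,2)$ have EGF $\frac12\gamma_{22}t^2\sum_Sc_S^2$. Here and below, $S$ runs over pairs of colors. Single bonds of type $(3,3)$ have EGF $-\frac12\binom k3\gamma_{33}t^2$.

**Triple loops.** These are cycles of bonds with three arrows each. Orienting each bond along the majority of its arrows gives a directed cycle, say of length $m\ge2$.

- For bonds of type $(3,0)$, the signed number of colorings is $\binom k3(-1)^{m-1}$.
- For bonds of type $(2,1)$, two colors may run forward and a third backward. This gives $3\binom k3(-1)^{m-1}$.
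- Otherwise, for type $(2,1)$, one color runs forward and each bond carries a transposition, with different colors on adjacent bonds. This gives $-k\big((k-2)^m+(-1)^m(k-2)\big)$.

Each count is a linear combination of $m$th powers. By (1), with $\gamma_{30}$ or $\gamma_{21}$ in place of $\lambda$, the EGF of the triple loops is elementary. It does not depend on $\mathbf c$.

**Parallel loops.** In the remaining cycles, a fixed pair of colors $S$ runs around the whole cycle. Some pairwise non-adjacent bonds are *heavy*, meaning that they also carry a transposition in one of the other $k-2$ colors. A heavy bond has weight $-\gamma_{31}$ if it ascends and $-\gamma_{13}$ if it descends, including the sign of the transposition. The EGF is $\sum_SL(tc_S,t)$, where
$$L(x,t)=\sum_{j\ge0}\big((k-2)t^2\big)^jL_j(x).$$
Here $L_j$ counts the cycles with $j$ heavy bonds, and $x$ marks the vertices that are not on them. The series $L_0$ is given by (1).

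**Conclusion.** For an elementary function $A(t)$ with $A(0)=1$,
$$G(t,\mathbf c)=A(t)\exp\Big(tbe_1(\mathbf c)+te_3(\mathbf c)+\tfrac12\gamma_{22}t^2\sum_Sc_S^2+\sum_SL(tc_S,t)\Big). \tag{6}$$

### 4.2 Parallel loops with heavy bonds

The series $z=e^{\delta x}$ is transcendental over $\mathbb C(x)$, so we may let $x\to\infty$ while holding $z$ fixed. To make this precise, let $\mathcal O\subset\mathbb C((x))$ be the ring of rational functions of $x$ over $\mathbb C(z)$ that have no pole at $x=\infty$. Let $\mathfrak m=x^{-1}\mathcal O$. The derivation $d/dx$ preserves $\mathcal O$ and $\mathfrak m$, and it acts on $\mathcal O/\mathfrak m=\mathbb C(z)$ as $\delta z\,d/dz$.

**Lemma 17.** *Put $\alpha=(\gamma_{31}-\gamma_{13})/\delta$. For each $j\ge1$ we have $x^jL_j\in\mathcal O$, and there is a constant $l_j$ such that*
$$x^jL_j\equiv l_j+\frac{\alpha^j}{j!}(\log g)^{(j)}\pmod{\mathfrak m}.$$

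*Proof.* We encode the order of the labels by independent uniform positions in $[0,1]$. Let the kernel $K(p,p')$ equal $\lambda$ for $p<p'$ and $\bar\lambda$ for $p>p'$. Define $K'$ in the same way from $\gamma_{31}$ and $\gamma_{13}$. Paths of ordinary bonds have kernel $R=\sum_{m\ge1}x^{m-1}K^m$. Rooting a cycle at one of its heavy bonds gives
$$L_j=\frac{(-1)^j}j\int_{[0,1]^j}\prod_{i=1}^j(K'R)(p_i,p_{i+1})\,dp,\qquad p_{j+1}=p_1. \tag{7}$$

The equation $R=K+xKR$ shows that $\partial_pR=\delta xR$ off the diagonal. It also shows that $R$ jumps by $\delta$ at $p=p'$, and that $R(0,p')=uR(1,p')$. Hence
$$R(p,p')=\frac{\delta\,e^{\delta x(p-p')}}{1-uz}\times\begin{cases}uz,&p<p',\\1,&p>p'.\end{cases}$$
Integrating against $K'$, we find
$$-x(K'R)(p,p')=K'(p,p')+\alpha R(p,p')-\delta^{-1}(\gamma_{31}-u\gamma_{13})R(1,p').$$
Insert this into (7) and expand the product. For $j=1$, evaluate the three kernels on the diagonal as limits from $p<p'$.

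On each simplex of $[0,1]^j$ determined by an ordering of the $p_i$, every term is an element of $\mathbb C(z)$ times $\exp(\delta x\sum_im_ip_i)$, with integers $m_i$. Integrating one variable at a time gives an element of $\mathbb C(z)[x^{-1}]$. If some $m_i\ne0$, then integrating over $p_i$ first shows that the result lies in $\mathfrak m$.

All the $m_i$ vanish only when every factor is $K'$ or every factor is $\alpha R(p,p')$. The first of these terms is a constant. For the second, the explicit kernel gives $\operatorname{tr}R=(\log g)'$, with the above convention, and $\operatorname{tr}R^2=(\log g)''$. Since $\partial_xR=R^2$, it follows that $\operatorname{tr}R^j=(\log g)^{(j)}/(j-1)!$. ∎

### 4.3 A change of variables

Suppose, for a contradiction, that $H=H_k(t,0,c\mathbf 1)$ is D-algebraic over $\mathbb C(c)$. Insert (6) into Lemma 12.

**Removing the linear term.** For $y\in c+t\,\mathbb C[c][[t]]$, we may shift the Gaussian vector:
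$$\mathbb Ef(c\mathbf 1+\xi)=\mathbb E\Big[f(y\mathbf 1+\xi)\exp\Big(\frac{y-c}v\,e_1(\xi)+\frac{k(y-c)^2}{2v}\Big)\Big].$$
The factor $\Delta^2$ is unaffected. Put $C=\binom{k-1}2$ and $x=(k-2)ty$. We have $\sum_S\xi_S=Ce_1(\xi)$ and
$$e_3(y\mathbf 1+\xi)=\tbinom k3y^3+Cy^2e_1(\xi)+(k-2)y\,e_2(\xi)+e_3(\xi).$$
The terms linear in $\xi$, other than those inside $L$, therefore cancel when
$$c=y+vt\big(b+Cy^2+\gamma_{22}Cx\big). \tag{8}$$
We take $y$ to be the unique series solving (8). Up to $A(t)$, a constant and the exponential of a polynomial in $y$ and $t$, the series $H$ equals
$$\mathbb E\Big[\Delta(\xi)^2\exp\Big(xe_2(\xi)+\tfrac12\gamma_{22}t^2\sum_S\xi_S^2+te_3(\xi)+\sum_SL(x+t\xi_S,t)\Big)\Big].$$
By the symmetry $\xi\mapsto-\xi$, this is an element of $\mathbb C[[x,t^2]]$. Since $x=(k-2)ct+O(t^2)$, the substitution of $x$ embeds $\mathbb C[[x,t]]$ in $\mathbb C[c][[t]]$. We may thus treat $x$ and $t$ as independent variables. Finally, put $s=t^2/x$, so that $\mathbb C[[x,t^2]]\subset\mathbb C((x))[[s]]$.

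**Absorbing the quadratic term.** Let $\mathbf 1_{S^c}$ be the indicator vector of the complement of $S$. The two quadratic terms in the exponent add up to $-\frac x2\xi^\top V\xi$, where $V$ is the $k\times k$ matrix
$$V(s)=I-J-\gamma_{22}s\sum_S\mathbf 1_{S^c}\mathbf 1_{S^c}^\top.$$
This matrix is a linear combination of $I$ and $J$, and $V(0)^{-1}=I-J/(k-1)$.

Absorb these terms into the Gaussian weight, and put $\eta=t\xi$. Then $\eta$ has covariance $s\,(V-I/(vx))^{-1}$. After removing an algebraic factor and a power of $e^{\lambda x}$, we are left with
$$\Psi=\frac1{\mathbb E\,\Delta(\eta)^2}\,\mathbb E\Big[\Delta(\eta)^2\,e^{e_3(\eta)/(sx)}\prod_Se^{\lambda x+L(x+\eta_S,t)}\Big]. \tag{9}$$
All the removed factors are D-algebraic over $\mathbb C(c)$, so $\Psi$ is too.

**The derivation.** In the variables $x$ and $s$, equation (8) gives $c^2=xB^2/s$, where
$$B=\frac1{k-2}+vbs+vCx\Big(\frac1{(k-2)^2}+\gamma_{22}s\Big).$$
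Differentiation in $t$ at fixed $c$ is therefore a nonzero multiple, over $\mathbb C(x,t)$, of
$$\mathcal D=\partial_x+h\,\partial_s,\qquad h=\frac{s\,(1/x+2B_x/B)}{1-2sB_s/B}.$$
So $\Psi,\mathcal D\Psi,\mathcal D^2\Psi,\dots$ are algebraically dependent over $\mathbb C(x,s)$. Since $v\ne0$, the element $B/x$ is a unit of $\mathcal O[[s]]$, and hence $h\in\mathfrak m[[s]]$. Thus $\mathcal D$ preserves $\mathcal O[[s]]$ and $\mathfrak m[[s]]$, and it acts on the quotient $\mathbb C(z)[[s]]$ as $\delta z\,d/dz$.

### 4.4 The partial theta series

We now show that $\Psi\in\mathcal O[[s]]$ and compute its reduction $\bar\Psi$ modulo $\mathfrak m[[s]]$. Below, $w_1,\dots,w_4$ denote units of $\mathbb C[[s]]$.

Since $t^{2j}=s^jx^j$, Lemma 17 shows that each factor of the product in (9) lies in $\mathcal O[[s,\eta_S]]$. By Taylor's formula, the heavy bonds shift the argument of $g$ by $(k-2)\alpha s$ in the reduction. Hence
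$$e^{\lambda x+L(x+\eta_S,t)}\equiv\frac{w_1\,e^{-\lambda\eta_S}}{1-w_2\,z\,e^{\delta\eta_S}}.$$

The covariance of $\eta$ is $s$ times a matrix over $\mathcal O[[s]]$ that reduces to $V^{-1}$. Also, $\mathbb E\,\Delta(\eta)^2$ is $s^{\binom k2}$ times a unit. So, under the normalized weight $\Delta^2$, a moment of even degree $m$ lies in $s^{m/2}\mathcal O[[s]]$, and odd moments vanish.

A term of (9) containing $(e_3(\eta)/(sx))^i$ and a further monomial of degree $m$ therefore contributes an element of $x^{-i}s^{(i+m)/2}\mathcal O[[s]]$. It follows that $\Psi\in\mathcal O[[s]]$, and that the factor containing $e_3$ disappears in the reduction.

The factor $\prod_Se^{-\lambda\eta_S}=e^{-\lambda Ce_1(\eta)}$ shifts all coordinates of $\eta$ by the same amount, which only changes the units. Thus $\bar\Psi=w_3\,\Theta(w_4z)$, where
$$\Theta(z)=\frac1{\mathbb E\,\Delta(\eta)^2}\,\mathbb E\Big[\Delta(\eta)^2\prod_S\frac1{1-ze^{\delta\eta_S}}\Big]$$
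and $\eta$ now has covariance $sV^{-1}$.

Scale the algebraic relation among the $\mathcal D^i\Psi$ so that its coefficients lie in $\mathbb C[x^{-1},s]$ and do not all vanish at $x=\infty$. Its reduction is a nontrivial algebraic differential equation in $z$ for $\bar\Psi$. Hence $\Theta$ satisfies such an equation over $\mathbb C((s))$.

On the other hand, expand $\Theta$ in powers of $z$. The coefficient of $z^n$ is a sum over families of nonnegative integers $(n_S)$ with $\sum_Sn_S=n$. With $\nu=\sum_Sn_S\mathbf 1_{S^c}$, the corresponding term is
$$\frac{\mathbb E\,\Delta(\eta+\delta sV^{-1}\nu)^2}{\mathbb E\,\Delta(\eta)^2}\,\exp\Big(\tfrac12\delta^2s\,\nu^\top V(s)^{-1}\nu\Big).$$
The first factor is rational in $s$. It equals $1$ at $s=0$, because $\eta$ has order $\sqrt s$ while the shift has order $s$. For $\nu=n\mathbf 1_{S^c}$, the derivative of the exponent at $s=0$ is
$$\frac{\delta^2n^2}2\Big(k-2-\frac{(k-2)^2}{k-1}\Big)=\frac{\delta^2(k-2)}{2(k-1)}\,n^2.$$
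Since $\delta\ne0$ and $k\ge3$, this is not $O(n)$. This contradicts Lemma 11 and proves Proposition 16. ∎

### 4.5 Proofs of Theorems 5 and 6

*Proof of Theorem 5.* For part 1, center the diagonal and apply Proposition 16 with $k=3$. Lemma 9 then gives the claim.

For part 2, suppose that $F_k$ is D-algebraic for algebraically independent $\kappa_1,\dots,\kappa_k$. By Lemma 9, it is D-algebraic for all complex $\kappa_1,\dots,\kappa_k$, with $\kappa_0=1$. Rescaling $t$ extends this to all $\kappa_0\ne0$, and Lemma 9 then extends it to $\kappa_0=0$. Adding $cI$ to $Z$ only changes the numbers $\kappa_j$. So the series of Proposition 16 is D-algebraic for every $c$, and hence over $\mathbb C(c)$. This is a contradiction. ∎

*Proof of Theorem 6.* Let $\mathsf P_k$ be the statement that $H_k$ is D-algebraic for all $\mathbf a,\mathbf c$. The elementary first moment formula of [3, Section 5.2] allows any mean, and with Lemma 9 it gives $\mathsf P_1$. Theorem 12 of [3] gives $\mathsf P_2$ when $\mu$ is real.

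Next, $\mathsf P_k$ implies $\mathsf P_{k-1}$. Indeed, consider
$$\sum_n\frac{t^n}{n!}\,\mathbb E\Big[\det(I+\varepsilon Z)\prod_{r<k}\det(Z+a_rJ+c_rI)\Big].$$
For $\varepsilon\ne0$, this is $H_k(\varepsilon t,\mathbf a,\mathbf c)$ with $a_k=0$ and $c_k=1/\varepsilon$. If $\mathsf P_k$ holds, Lemma 9 shows that it is also D-algebraic at $\varepsilon=0$, where it equals $H_{k-1}$.

If $\mu\notin\mathbb R$, then $\mathsf P_2$ fails by Theorem 4. If $\mu\in\mathbb R$, then $\mathsf P_3$ fails by part 1 of Theorem 5, applied to $Z-\mu J$. This proves the equivalence. Whenever $\mathsf P_k$ fails, Lemma 9 shows that $H_k$ is D-transcendental at every $(\mathbf a,\mathbf c)$ whose coordinates are algebraically independent over the field generated by the moments. Almost every real point has this property. ∎
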